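# Optimal length of honest confidence intervals in the nonparametric promotion time cure model

Claude

*Autonomous unpublished manuscript*

Smoothing spline intervals for the covariate effect in a promotion time cure model can under-cover where the effect has high curvature. We determine how short intervals can be if their average coverage, at a level of at least 3/4, is guaranteed whatever the curvature. The effect is assumed to lie strictly between known bounds, the baseline distribution is continuous and unknown, and censoring is independent of the covariates and the lifetime, with sufficient follow-up. If the true effect varies with a continuous covariate, the optimal expected length is of order $(\log\log n/\log n)^{1/2}$. If it varies only with a factor, the optimal order is given by an explicit formula in the rational approximations of the hazard ratios. The length tends to zero exactly when some hazard ratio is irrational. One procedure attains the optimal order in all these cases. For an additive model in one continuous covariate and an independent factor with a nonzero effect, the order improves to $n^{-1/4}$. For the other logarithmic transformation cure models, including proportional odds, such intervals cannot shrink at all.

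**Keywords:** Average coverage, Diophantine approximation, Honest confidence intervals, Lower bounds, Promotion time cure model.

## 1. Introduction

Lifetime studies in which some subjects never fail are often analyzed with the promotion time cure model [1],

$$S(t\mid x)=\exp\{-\theta(x)F(t)\}.\tag{1}$$

Here $F$ is a distribution function, $e^{-\theta(x)}$ is the probability of cure, and $\eta=\log\theta$ is the covariate effect. Zeng, Yin and Ibrahim [2] embedded (1) in a family of transformation models. Chen and Du [3] left both $\eta$ and $F$ unspecified, estimated $\eta$ by smoothing splines at the optimal polynomial rate, and proposed Bayesian point-wise intervals. Their simulations showed some under-coverage where $\eta$ has high curvature. They suggested more knots, or a local asymptotic theory, as remedies.

Local asymptotic theory has since been developed for (1) with a parametric baseline [4], and for the nonparametric Cox model with splines [5] and with neural networks [6]. These results use the smoothness of the true effect to control bias. We ask how far *any* remedy can go when no bound on curvature is available, as is usual in an exploratory analysis.

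Coverage at a prescribed point then rules out short intervals, since a narrow spike cannot be detected; see [7]. We therefore use coverage averaged over the covariate. This is the traditional criterion for Bayesian spline intervals [8, 9], and it was studied from the minimax viewpoint in [10].

Earlier work without smoothness bounds points to two possible answers. For Gaussian regression with known variance, Li [11] showed that honest confidence balls have radius at least of order $n^{-1/4}$. When the variance is only known to lie in a fixed interval, they cannot shrink [12]. For binary and bounded responses with a nonatomic covariate, Barber [13] and Lee and Barber [14] showed that intervals with average coverage cannot shrink either. Their argument also applies to the mixture cure model of [15], which is linear in the cure probability.

We show that neither answer holds for (1), and we find the optimal order at each true distribution. The difficulty is that a rough covariate effect looks like a frailty, which the unknown $F$ may absorb. Aalen and Hjort [16] showed that infinitely divisible frailties can preserve proportional hazards exactly. A nondegenerate bounded frailty is never infinitely divisible, so the question is how closely it can imitate one. Our main technical results are a construction and a stability inequality that answer this question with matching orders. To our knowledge, the optimal length has not previously been determined for this model or for the nonparametric Cox model.

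Several tools are borrowed. The reduction from rough functions to mixtures follows [13, 14]. Gaussian quadrature is used for lower bounds in [17]. Controlling cumulants through a zero-free region is a classical idea, developed quantitatively in [18]. The additive case uses the identification mechanism of Elbers and Ridder [19], and the result on transformation models uses an identity of Cifarelli and Regazzini [20].

Section 2 gives the model (§2.1), the intervals (§2.2), their optimality (§2.3) and the results for other models (§2.4). Section 3 works out examples, and Section 4 discusses the implications. Proofs are in Appendices A–C.

## 2. Methods

### 2.1. Model

The covariate is $X=(Z,U)\in\mathcal X=[0,1]^d\times\{1,\dots,l\}$, with $d,l\ge1$. The lifetime $T$ follows (1), with $T=\infty$ for a cured subject, and $T^c\in(0,\infty]$ is a censoring time. We observe $n$ independent copies of $(X,\ T\wedge T^c,\ 1\{T\le T^c,T<\infty\})$.

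Let $\mathcal H$ be any class of functions on $\mathcal X$ that are Lipschitz in $z$, containing all those that are infinitely differentiable in $z$. The cubic and tensor product cubic spline spaces of [3] are examples. No bound is placed on any derivative. Fix known constants $0<a<b<\infty$ and $0<\kappa<1$, and let $\mathcal P$ be the class of models satisfying the following conditions.

- **A1.** The law $Q$ of $X$ has a density between $\kappa$ and $1/\kappa$ with respect to Lebesgue measure times counting measure.
- **A2.** $\eta\in\mathcal H$ and $a\le\theta\le b$.
- **A3.** $F$ is continuous, with $F(0)=0$ and $F(\infty)=1$.
- **A4.** $T^c$ is independent of $(X,T)$, and $P\{F(T^c)=1\}\ge\kappa$.

Condition A4 allows either infinite follow-up for some subjects or follow-up beyond a finite cure threshold. Fix also $a<a'<b'<b$, and let $\mathcal P^\circ$ consist of the members of $\mathcal P$ with $a'\le\theta\le b'$.

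An interval procedure $I_n$ assigns to the data a closed interval $I_n(x)$ for each $x$, in a jointly measurable way. With $X_{n+1}\sim Q$ independent of the data, put

$$\operatorname{cov}(I_n,P)=P\{\eta(X_{n+1})\in I_n(X_{n+1})\},\qquad \operatorname{len}(I_n,P)=E_P|I_n(X_{n+1})|.$$

Fix $0<\alpha\le1/4$. We call $I_n$ *honest* over a class if $\operatorname{cov}(I_n,P)\ge1-\alpha$ for every $P$ in the class.

We write $\|\cdot\|$ for the supremum norm in $t$, and $\|\cdot\|_2$ for the $L_2$ norm on $\mathcal X$. Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants depending only on $a,a',b',b,\kappa,d,l,\alpha$. Their values may change from line to line.

### 2.2. Inference

Split $[0,1]^d$ into $J=\lceil n^{1/(4d)}\rceil^d$ equal cubes $B_j$. We use the cells $A_{ju}=B_j\times\{u\}$ and the groups $A_u=[0,1]^d\times\{u\}$. For each such set $A$, let $\mu_A$ be the law of $\theta(X)$ given $X\in A$, and let $L_A(s)=\int e^{-sy}\mu_A(dy)$. The cumulative hazard within $A$ is

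$$\Lambda^P_A(t)=-\log L_A\{F(t)\}.\tag{2}$$

Let $\hat\Lambda_A$ be the Nelson–Aalen estimator based on the subjects in $A$. For an array $G=(G_u,G_{ju})$ of bounded functions, define a norm by

$$\|G\|_*^2=n\sum_u\|G_u\|^2+\frac n{J^2}\sum_{j,u}\|G_{ju}\|^2+n\sum_u\Big\|\frac1J\sum_jG_{ju}\Big\|^2.\tag{3}$$

Lemma B.1 provides a constant $C_0$ with $E_P\|\hat\Lambda-\Lambda^P\|_*^2\le C_0$ for all $n$ and all $P\in\mathcal P$.

On $A_{ju}$, let $\hat\eta$ be the logarithm of $\hat\Lambda_{ju}(\infty)$ after truncation to $[a,b]$. Define

$$\mathcal C_n=\{P\in\mathcal P:\|\hat\Lambda-\Lambda^P\|_*^2<2C_0/\alpha\},\qquad \hat r=\sup_{P\in\mathcal C_n}\|\eta^P-\hat\eta\|_2,$$

with $\hat r=0$ if $\mathcal C_n$ is empty. The proposed intervals are

$$I_n^*(x)=\hat\eta(x)\pm\hat r\,\{2/(\kappa\alpha)\}^{1/2}.\tag{4}$$

The pairs $(\eta^P,\Lambda^P)$ form a separable metric space, so $\hat r$ is a countable supremum and is measurable.

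The procedure is honest for every $n$. By Markov's inequality, the true $P$ belongs to $\mathcal C_n$ with probability at least $1-\alpha/2$. On that event, Chebyshev's inequality and A1 show that (4) misses $\eta$ on a set of $Q$-measure at most $\alpha/2$. This argument allows any center $\hat\eta$, including the spline estimate of [3].

### 2.3. Asymptotic properties

Let $N=N_n$ be the largest integer with $N^N\le\sqrt n$. Then

$$N^N\le\sqrt n\le e(N+1)N^N,\qquad N\sim\frac{\log n}{2\log\log n}.\tag{5}$$

Write $\langle y\rangle$ for the distance from $y$ to the nearest integer. Given a true function $\theta_0$, let $\theta_*$ be its value at $z=0$, $u=1$, and define

$$\Delta(q)=\sup_{x\in\mathcal X}\Big\langle q\,\frac{\theta_0(x)}{\theta_*}\Big\rangle,\qquad K_n(\theta_0)=\min_{q=1,2,\dots}\big\{q+N\Delta(q)^{1/N}\big\}.\tag{6}$$

We always have $1\le K_n\le N+1$. The index is small when all hazard ratios are very close to fractions with a small common denominator.

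**Theorem 2.1.** *Assume A1–A4.*

*(i) For $n\ge n_0$, every procedure that is honest over $\mathcal P$ satisfies*
$$\operatorname{len}(I_n,P_0)\ge c\,K_n(\theta_0)^{-1/2}\quad\text{for every }P_0\in\mathcal P^\circ.$$

*(ii) The honest procedure (4) satisfies*
$$\operatorname{len}(I_n^*,P_0)\le C\,K_n(\theta_0)^{-1/2}\quad\text{for every }P_0\in\mathcal P.$$
*The constant is uniform over all $\theta_0$ that depend on $u$ only. For other $\theta_0$ it may depend on $\theta_0$.*

*(iii) If $|I_n(X_{n+1})|=o_p(N^{-1/2})$ under even one $P_0\in\mathcal P^\circ$, then $\inf_{P\in\mathcal P}\operatorname{cov}(I_n,P)\to0$.*

Part (i) also covers procedures designed with $P_0$ in mind. Parts (i) and (iii) remain true if $Q$ is known and the uncensored lifetimes, including cure status, are observed. By (iii), intervals that shrink at any polynomial rate have worst-case average coverage tending to zero.

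The next result shows that the ANOVA structure of $\eta$ changes the answer. Let $d=1$, and let $\mathcal P_{\rm add}$ consist of the $P\in\mathcal P$ for which $Z$ and $U$ are independent and $\eta(z,u)=\eta_1(z)+\eta_2(u)$.

**Theorem 2.2.** *Let $P_0\in\mathcal P_{\rm add}\cap\mathcal P^\circ$ have a nonconstant factor effect $\eta_2$. For $n\ge n_0$, every procedure that is honest over $\mathcal P_{\rm add}$ has $\operatorname{len}(I_n,P_0)\ge cn^{-1/4}$. Procedure (4), with $\mathcal P_{\rm add}$ in place of $\mathcal P$, is honest over $\mathcal P_{\rm add}$ and has $\operatorname{len}(I_n^*,P_0)\le Cn^{-1/4}$, where $C$ may depend on $\theta_0$.*

### 2.4. Other cure models

Chen and Du [3] suggested replacing the exponential in (1) by a more general transformation. The logarithmic family of [2] is

$$S(t\mid x)=\{1+\gamma\theta(x)F(t)\}^{-1/\gamma}.\tag{7}$$

The value $\gamma=1$ gives proportional odds, and (1) is the limiting case $\gamma=0$. Among these models, only (1) admits shrinking honest intervals.

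**Theorem 2.3.** *Replace (1) by (7) with a known $\gamma>0$, and keep A1–A4. For every $P_0\in\mathcal P^\circ$ there is $c(P_0,\gamma)>0$ such that $\operatorname{len}(I_n,P_0)\ge c(P_0,\gamma)$ for every $n$ and every honest procedure.*

Two of the conditions in Theorem 2.1(ii) cannot simply be dropped.

**Proposition 2.4.** *In model (1), the expected length of honest intervals at $P_0\in\mathcal P^\circ$ is bounded away from zero in each of the following cases.*

*(i) Honesty is required without the upper bound $b$.*

*(ii) Honesty is required for all censoring laws such that $T^c$ is independent of $T$ given $X$ and $P\{F(T^c)=1\mid X\}\ge\kappa$. The true censoring law is $P_0(T^c>t)=e^{-\zeta F_0(t)}$, with $0<\zeta<\log(1/\kappa)$.*

## 3. Examples

In these examples $P_0\in\mathcal P^\circ$, and the optimal length is the order $K_n^{-1/2}$ given by Theorem 2.1.

**Example 3.1 (An age effect).** Suppose a fixed $\theta_0$ is nonconstant in $z$ for some $u$. The range of $\theta_0/\theta_*$ contains an interval, so $\inf_q\Delta(q)>0$ and $K_n\sim N$. The optimal length is of order

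$$\left(\frac{\log\log n}{\log n}\right)^{1/2}.$$

This includes an exactly linear $\eta_0$ with nonzero slope. □

**Example 3.2 (Two groups).** Let $l=2$, and suppose $\theta_0$ depends only on $u$, with hazard ratio $\rho$. The analyst does not know that $z$ is irrelevant. Here $\Delta(q)=\langle q\rho\rangle$. The constants in Theorem 2.1 are uniform, so $\rho$ may depend on $n$.

| Hazard ratio $\rho$ | Order of the optimal length |
|---|---|
| $p/q$ in lowest terms, with $q\le N$ | $q^{-1/2}$ |
| a fixed irrational that is not a Liouville number | $(\log\log n/\log n)^{1/2}$ |
| $1+n^{-\beta}$, with $0<\beta\le1/2$ | $(\log\log n/\log n)^{1/2-\beta}$ |

For the first row, $\Delta(q)=0$ and $\Delta(q')\ge1/q$ for $q'<q$. For the second, $\Delta(q)\ge c_\rho q^{-\tau}$ for some $c_\rho,\tau>0$. For the third, $\Delta(q)=qn^{-\beta}$ for $q\le N+1$ and large $n$, and $n^{1/(2N)}\asymp N$ by (5). □

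**Example 3.3 (When intervals shrink).** Fix $\theta_0$. If some ratio $\theta_0(x)/\theta_0(x')$ is irrational, then every $\Delta(q)$ is positive and $K_n\to\infty$. If all ratios are rational, continuity forces $\theta_0$ to take finitely many values. Then $\Delta(q)=0$ for some $q$, and $K_n$ is bounded. Thus the optimal length tends to zero if and only if some hazard ratio is irrational. □

## 4. Discussion

In the promotion time model, the data can certify that a fitted covariate effect is accurate without any bound on its curvature. This is impossible in the mixture cure model and in the transformation models (7). The certificate improves very slowly, however. For the 635 melanoma patients analyzed in [3] we have $N=2$, and for a million patients $N=4$. No choice of knots or refinement of the asymptotic theory can improve the order.

Short intervals therefore rest on further assumptions. A bound on curvature is one. Theorem 2.2 shows that additivity in an independent factor with a nonzero effect, such as an effective randomized treatment, is another. The lower bound of Theorem 2.1 keeps $Q$ fixed, so the gap between the logarithmic rate and $n^{-1/4}$ is caused by allowing an interaction.

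Procedure (4) is meant to establish attainability, and we make no claim about computing it efficiently. We have also not determined the sharp constants.

## Appendix A. Lower bounds

### A.1. Reduction to frailty models

Fix $P_0$, a continuous distribution function $F$ with $F(0)=0$ and $\{F=1\}=\{F_0=1\}$, and a probability kernel $x\mapsto\mu_x$ on $[a,b]$. Let $\bar P$ be the law of $(X,T)$ when $X\sim Q_0$, $V\mid X\sim\mu_X$, and $T$ has survival function $e^{-VF}$ given $(X,V)$. Let $\mathrm{TV}_n$ be the total variation distance between the laws of $n$ copies of $(X,T)$ under $\bar P$ and under $P_0$. Put

$$\Gamma(\omega)=\int\sup_{|I|\le\omega}\mu_x\{y:\log y\in I\}\,Q_0(dx),$$

where the supremum is over intervals.

**Lemma A.1.** *For every procedure and every $\omega>0$,*

$$\inf_{P\in\mathcal P}\operatorname{cov}(I_n,P)\le P_0\{|I_n(X_{n+1})|>\omega\}+\Gamma(\omega)+\mathrm{TV}_n.\tag{8}$$

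*Proof.* Keep $Q_0$, $F$ and the censoring law fixed. Any measurable $\eta$ with values in $[\log a,\log b]$ is an almost everywhere limit of smooth functions $\eta_i$ with the same bounds. The corresponding laws of the data converge in total variation. Since the intervals are closed, the reverse Fatou lemma shows that the coverage at $\eta$ is at least the upper limit of the coverages at $\eta_i$. It is therefore at least the left side of (8).

Let $v(x,\cdot)$ be the quantile function of $\mu_x$. Partition $[0,1]^d$ into small cubes, attach an independent uniform variable $W_B$ to each cube $B$, and set $\theta(z,u)=v((z,u),W_B)$ for $z\in B$. When $Z_1,\dots,Z_{n+1}$ fall in different cubes, the values $\theta(X_i)$ are conditionally independent with laws $\mu_{X_i}$. The probability of this event tends to one as the mesh tends to zero.

Averaging over the $W_B$ shows that the left side of (8) is at most the probability that $\log V_{n+1}\in I_n(X_{n+1})$ under independent sampling from the frailty model. Replacing the first $n$ observations by a sample from $P_0$ changes this probability by at most $\mathrm{TV}_n$. Splitting according to whether $|I_n(X_{n+1})|>\omega$ gives (8). □

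Write $L_x$ for the Laplace transform of $\mu_x$.

**Lemma A.2.** *Let $\psi\in C^1[0,1]$ satisfy $\psi(0)=0$, $\psi(1)=1$ and $\psi'\ge1/2$. Take $F=\psi^{-1}(F_0)$, and put*

$$\varepsilon=\sup_x\|L_x-e^{-\theta_0(x)\psi}\|_{C^1[0,1]}.$$

*Then $\mathrm{TV}_n\le C\sqrt n\,\varepsilon$. Suppose also that every $\mu_x$ has variance at least $\sigma^2$, third cumulant zero and fourth cumulant at most zero. If $\sqrt n\,\varepsilon$ is below a sufficiently small constant, every honest procedure has $\operatorname{len}(I_n,P_0)\ge c\sigma$.*

*Proof.* The two conditional survival functions are $L_x(F)$ and $e^{-\theta_0(x)\psi(F)}$. With respect to $dF$ plus a unit mass at infinity, the densities differ by at most $\varepsilon$, and the second is bounded below. The chi-squared divergence of one observation is thus at most $C\varepsilon^2$. Pinsker's inequality gives the first claim.

For $V\sim\mu_x$ and any real $y$, the cumulant conditions give $E(V-y)^4\le3\{E(V-y)^2\}^2$. By the Paley–Zygmund inequality,

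$$P(|V-y|>\sigma/5)\ge(24/25)^2/3>0.3.$$

Hence $\Gamma(\omega)\le0.7$ for $\omega=2\sigma/(5b)$. If $\mathrm{TV}_n\le0.02$, then (8) and $\alpha\le1/4$ give $P_0\{|I_n(X_{n+1})|>\omega\}\ge0.03$. □

### A.2. A construction valid for every covariate effect

Let $\xi$ follow the $N$-point Gaussian quadrature rule for the standard normal law. Its moments agree with the normal moments through order $2N-1$. Its support points are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{N-1}$, so $|\xi|\le2\sqrt N$.

Put $v=c_1/N$ and $\psi(s)=s+vs(1-s)/2$. With $\theta=\theta_0(x)$, let $\mu_x$ be the law of

$$V=\theta(1+v/2)+\sqrt{\theta v}\,\xi.$$

For a small constant $c_1$, we have $V\in[a,b]$ and $\psi'\ge1/2$.

If $\xi$ were normal, the Laplace transform of $V$ would be $e^{-\theta\psi}$. The entire function $L_x-e^{-\theta\psi}$ therefore has a zero of order at least $2N$ at the origin. Its modulus is at most $e^{CN}$ on $|s|=N$, so by the Schwarz lemma it is at most $e^{CN}(2/N)^{2N}$ on $|s|\le2$. Cauchy's estimate and (5) give $\varepsilon=o(n^{-1/2})$. By Lemma A.2, every honest procedure satisfies

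$$\operatorname{len}(I_n,P_0)\ge cN^{-1/2}.\tag{9}$$

*Proof of Theorem 2.1(iii).* By the method of moments, $\xi$ converges in law to a standard normal variable. Hence $\Gamma(tN^{-1/2})\le Ct+o(1)$ for each $t>0$. Also $\mathrm{TV}_n\to0$. Apply (8) with $\omega=tN^{-1/2}$, let $n\to\infty$, and then let $t\to0$. □

### A.3. Proof of Theorem 2.1(i)

Write $K=K_n(\theta_0)$. We will choose a large constant $B$, then a large constant $A$, and finally $n_0$. In Steps 1–3, the constants $c$ and $C$ do not depend on $A$ or $B$.

If $K>N/(A+1)$, the result follows from (9). Otherwise, let $q$ attain the minimum in (6). Then $q\le K$ and $\Delta(q)\le(K/N)^N$. Choose a multiple $m$ of $q$ with

$$AK\le m\le(A+1)K\le N.$$

For $\theta=\theta_0(x)$, let $r=m\theta/\theta_*$ and let $p$ be a nearest integer to $r$. For large $A$,

$$cm\le p\le Cm,\qquad |r-p|\le(m/q)\Delta(q)\le N(K/N)^N.\tag{10}$$

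The frailty will be a sum of $p$ uniform variables, corrected to imitate a sum of $r$ of them.

*Step 1: the target transform.* Let $d_0=\min(a'-a,b-b')$. Put $h=c_2/m$, where the constant $c_2\le1$ is so small that $ph\le d_0/2$. The uniform law on $[-h,h]$ has Laplace transform $M(s)=\sinh(hs)/(hs)$. On $|s|\le m$, the function $g=\log M$ is analytic and even, with $|g(s)|\le|hs|^2\le1$. Define

$$\psi(s)=s+\frac m{\theta_*}\{s\,g(1)-g(s)\}.$$

This function does not depend on $x$. It satisfies $\psi(0)=0$, $\psi(1)=1$ and

$$e^{-\theta\psi(s)}=e^{-s\{\theta+rg(1)\}}M(s)^r.\tag{11}$$

Both $rg(1)$ and $\sup_{[0,1]}|\psi'-1|$ are $O(1/m)$. For large $A$, we thus have $|rg(1)|\le d_0/2$ and $\psi'\ge1/2$. By (10),

$$\sup_{|s|\le m}|M(s)^r-M(s)^p|\le|r-p|e^{Cm}\le(CK/N)^N.\tag{12}$$

*Step 2: a positive law with the required moments.* Let $k=N+\lceil BN/\log N\rceil$, which is at most $2N$ for $n\ge n_0$. Let $e_j$ be the $j$th derivative of $M^r-M^p$ at zero. Since $k\ge m$ and $N^{k-N}\le Ne^{BN}$, Cauchy's estimate and (12) give

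$$\max_{j\le k}|e_j|\le(CK/N)^N(k/m)^k\le(Ce^BK/m)^N\le(Ce^B/A)^N.\tag{13}$$

Let $f$ be the density of the sum of $p$ independent uniform variables on $[-h,h]$. Put $t=ph/2$, so that $c\le t\le C$. With probability $4^{-p}$ all the summands exceed $h/2$, and then the sum lies in $[t,2t]$. Since $f$ is even and log-concave,

$$f\ge4^{-p}/t\ge C^{-N}\quad\text{on }[-t,t].\tag{14}$$

Let $\pi_0,\dots,\pi_k$ be the orthonormal Legendre polynomials on $[-t,t]$. Define a linear functional on polynomials by $\mathcal E(y^j)=e_j$, and put $\varphi=\sum_{i\le k}\mathcal E(\pi_i)\pi_i$. Then $\int_{-t}^ty^j\varphi(y)\,dy=e_j$ for $j\le k$.

The supremum of $|\pi_i|$ on $[-t,t]$ and the sum of its absolute coefficients are both at most $C^k$. Hence $|\varphi|\le(Ce^B/A)^N$ on $[-t,t]$, by (13). Once $A$ is large relative to $e^B$, (14) and $e_0=0$ show that

$$\nu(dy)=\{f(y)+\varphi(y)1_{[-t,t]}(y)\}\,dy$$

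is a probability measure on $[-d_0/2,d_0/2]$. Since $M$ is even, the Laplace transform $L_\nu$ has the same Taylor coefficients as $M^r$ through order $k$.

*Step 3: the remaining error.* Write $L_\nu-M^r=(L_\nu-M^p)-(M^r-M^p)$. The terms through order $k$ cancel, so it suffices to bound the two Taylor tails on $|s|\le2$.

The first difference compares two laws on $[-d_0/2,d_0/2]$. Its tail is at most

$$2\sum_{j>k}\frac{d_0^{\,j}}{j!}\le(C/k)^k\le(Ce^{-B}/N)^N.$$

By (12), with $m\ge4$, the second tail is at most

$$(CK/N)^N\sum_{j>k}(2/m)^j\le\{C/(AN)\}^N.$$

Choose $B$ and then $A$ so that each bound is at most $(2N)^{-N}$. By (5), this is $o(n^{-1/2})$.

*Step 4: conclusion.* Let $\mu_x$ be $\nu$ shifted by $\theta+rg(1)$. It is supported in $[a,b]$ and depends measurably on $x$. By (11), Step 3 and Cauchy's estimate, $\varepsilon=o(n^{-1/2})$ uniformly in $P_0$.

The cumulants of $\mu_x$ of orders two to four are $r$ times those of the uniform law on $[-h,h]$. The variance is therefore $rh^2/3\ge c/K$, the third cumulant is zero, and the fourth is negative. Lemma A.2 completes the proof. □

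### A.4. The lower bound in Theorem 2.2

Take $\psi(s)=s$, and let $\mu_x$ put equal mass on $\theta_0(x)(1\pm\sigma)$. The random functions in the proof of Lemma A.1 then have the form $\eta_0(z,u)+\log\{1+\sigma\xi(z)\}$ with $\xi(z)=\pm1$. These functions and their mollifications are additive, so Lemmas A.1 and A.2 hold with $\mathcal P_{\rm add}$ in place of $\mathcal P$.

Since $L_x(s)=e^{-\theta_0(x)s}\cosh\{\sigma\theta_0(x)s\}$, we have $\varepsilon\le C\sigma^2$. Taking $\sigma=cn^{-1/4}$ proves the bound. □

## Appendix B. Upper bounds

### B.1. Stochastic error

**Lemma B.1.** *There is a constant $C_0\ge1$, depending only on $b,\kappa,d,l$, such that $E_P\|\hat\Lambda-\Lambda^P\|_*^2\le C_0$ for all $n$ and all $P\in\mathcal P$.*

*Proof.* By A4, $T$ and $T^c$ are independent given $X\in A$. Let $R_A(t)$ be the number at risk in $A$. Use the filtration generated by the censored follow-up together with the cell labels, or the group labels when $A$ is a group. The Nelson–Aalen decomposition [21, Section IV.1] is

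$$\hat\Lambda_A(t)-\Lambda_A(t)=M_A(t)-\int_0^t1\{R_A=0\}\,d\Lambda_A.$$

Here $M_A$ is a martingale with predictable variation $\int_0^t1\{R_A>0\}R_A^{-1}d\Lambda_A$. The martingales of distinct cells are orthogonal.

Put $p_A=Q(A)\kappa e^{-b}$. With probability at least $p_A$, a subject lies in $A$, is cured, and has $F(T^c)=1$. Such a subject is at risk whenever $F(t)<1$. The integral term therefore has expected squared supremum at most $b^2e^{-np_A}$.

For a binomial variable $R$ with parameters $n$ and $p$, we have $E(1\{R>0\}/R)\le2/(np)$. Thus $EM_A(\infty)^2\le2b/(np_A)$. Finally, $p_A\ge c$ for a group and $p_A\ge c/J$ for a cell, with $J\asymp n^{1/4}$. Doob's inequality bounds the first two terms of (3). Together with orthogonality, it also bounds the third. □

### B.2. A stability inequality

The next lemma shows that nearly proportional hazards force a bounded frailty to have small variance, unless the ratios are nearly rational.

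**Lemma B.2.** *Let $L_1,\dots,L_\ell$ be the Laplace transforms of laws $\mu_1,\dots,\mu_\ell$ on $[a,b]$, and let $\rho_j\in[a/b,b/a]$ with $\rho_1=1$. Suppose that, for an integer $k\ge1$ and a constant $B$,*

$$\max_j\sup_{0\le s\le1}|\log L_j(s)-\rho_j\log L_1(s)|\le(B/k)^k.$$

*Then*

$$\operatorname{Var}(\mu_1)\le C/\mathcal K,\qquad \mathcal K=\min_{q\ge1}\big\{q+k\max_j\langle q\rho_j\rangle^{1/k}\big\},$$

*where $C$ depends only on $a,b,\ell,B$.*

*Proof. Step 1: extension to the complex plane.* Put $g_j=\log L_j-\rho_j\log L_1$ on $[0,1]$, and define the entire function

$$W_j(s)=L_j'(s)L_1(s)-\rho_jL_1'(s)L_j(s)=\iint(\rho_jy-y')e^{-s(y+y')}\mu_1(dy)\mu_j(dy').$$

On $[0,1]$ we have $W_j=L_1L_jg_j'$, so $|W_j|\le|g_j'|$. By the mean value theorem, each interval $[2i/(2k),(2i+1)/(2k)]$, $0\le i<k$, contains a point $s_i$ with $|W_j(s_i)|\le4k(B/k)^k$. These points satisfy $|s_i-s_{i'}|\ge|i-i'|/(2k)$.

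Let $1\le r\le2k$ and $|s|\le r$. The moduli of the Lagrange basis polynomials for these nodes sum to at most

$$\sum_{i=0}^{k-1}\frac{(4rk)^{k-1}}{i!\,(k-1-i)!}\le(Cr)^k.$$

By the Hermite–Genocchi formula for divided differences, the interpolation error is at most

$$\frac{(2r)^k}{k!}\sup_{|w|\le r}|W_j^{(k)}(w)|\le\frac{C(4br)^ke^{2br}}{k!}.$$

Combining these bounds gives

$$|W_j(s)|\le(Cr/k)^k\qquad(|s|\le r,\ 1\le r\le2k).\tag{15}$$

*Step 2: counting zeros.* We use the following consequence of the minimum modulus theorem [22, Chapter I, Theorem 11]. There is an absolute constant $C_1$ such that, for every entire $\Phi$ with $\Phi(0)=1$ and every $R>0$, some $r\in[R,2R]$ satisfies

$$\min_{|s|=r}\log|\Phi(s)|\ge-C_1\max_{|s|\le4eR}\log|\Phi(s)|.$$

Suppose $L_1$ has a zero in $|s|<R$, where $1\le R\le k$. Apply this statement to $\Phi=\prod_jL_j$. Since $|L_j(s)|\le e^{b|s|}$ for every $j$, we obtain a circle $|s|=r$ on which every $|L_j|$ is at least $e^{-CR}$.

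Let $n_j$ be the number of zeros of $L_j$ inside this circle, counted with multiplicity. Then $n_1\ge1$, and Jensen's formula gives $n_1\le CR$. By the argument principle and (15),

$$|n_j-\rho_jn_1|=\left|\frac1{2\pi i}\oint_{|s|=r}\frac{W_j}{L_1L_j}\,ds\right|\le re^{CR}(Cr/k)^k\le(CR/k)^k.$$

Taking $q=n_1$ in the definition of $\mathcal K$ shows that $\mathcal K\le C_2R$ for a constant $C_2\ge1$.

*Step 3: the variance.* Put $R_0=\mathcal K/(2C_2)$. Since $\mathcal K\le2k$, we have $R_0\le k$. If $R_0<1$, the claim follows from $\operatorname{Var}(\mu_1)\le b^2$.

Otherwise, Step 2 shows that $L_1$ has no zero in $|s|<R_0$. On this disc $\log L_1$ is analytic, vanishes at zero, and has real part at most $bR_0$. By Carathéodory's coefficient inequality, its coefficient of $s^2$ has modulus at most $2b/R_0$. That coefficient is $\operatorname{Var}(\mu_1)/2$. □

### B.3. Proof of Theorem 2.1(ii)

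We first record an elementary bound. Let a law on $[a,b]$ have mean $m$, variance $v$ and Laplace transform $e^{-\psi}$. Then $-\psi''(s)$ is the variance of an exponentially tilted law, whose density relative to the original lies in $[e^{-bs},e^{bs}]$. Hence

$$e^{-bs}v\le-\psi''(s)\le e^{bs}v,\qquad|\psi(s)-ms|\le Cv\qquad(0\le s\le b/a).\tag{16}$$

Let $\lambda$ be the Lipschitz constant of $\theta_0$ in $z$. By Lemma B.1,

$$E_0\|\hat\eta-\eta_0\|_2\le C\{n^{-3/8}+\lambda n^{-1/(4d)}\}.\tag{17}$$

Put $D=\|\hat\Lambda-\Lambda^{P_0}\|_*+(2C_0/\alpha)^{1/2}$. Then $D\ge1$, $E_0D^2\le C$, and

$$\|\Lambda^P-\Lambda^{P_0}\|_*\le D\quad\text{for all }P\in\mathcal C_n.\tag{18}$$

Since $\hat r$ is bounded, the event $D>N$ contributes at most $C/N^2$ to the expected length. Write $K=K_n(\theta_0)\le2N$. By (17), it suffices to prove that $\|\eta^P-\eta_0\|_2^2\le C/K$ whenever $D\le N$ and $P\in\mathcal C_n$. Fix such a $P$, with parameters $\theta$ and $F$.

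*Step 1: one set with small variance.* We find a group or cell $A$ and a number $\theta^\circ\in[a,b]$ such that

$$\operatorname{Var}(\mu_A)\le C/K,\qquad\|\Lambda_A^P-\theta^\circ F_0\|\le C/K.\tag{19}$$

Suppose first that $\theta_0(z,u)=\theta_u$. By (3), (5) and (18), $\|\Lambda_u^P-\theta_uF_0\|\le N^{1-N}$. Since $F$ maps $[0,\infty]$ onto $[0,1]$, (2) gives

$$\sup_{0\le s\le1}\Big|\log L_u(s)-\frac{\theta_u}{\theta_1}\log L_1(s)\Big|\le(1+b/a)N^{1-N}\le(C/N)^N.$$

Lemma B.2 with $k=N$ proves (19) for $A=A_1$, with uniform constants.

Now suppose $\theta_0$ is nonconstant in $z$ for some $u$. Constants may then depend on $\theta_0$, and we may take $n$ large. By continuity, there are points $x_1,x_2$ for which $\rho=\theta_0(x_2)/\theta_0(x_1)$ is a quadratic irrational. In particular, $\langle q\rho\rangle\ge c/q$ for all $q$. The cell $A^{(i)}$ containing $x_i$ satisfies

$$\|\Lambda^P_{A^{(i)}}-\theta_0(x_i)F_0\|\le C\{Nn^{-1/4}+n^{-1/(4d)}\}\le CN^{1-N/(2d)}.$$

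Lemma B.2 applies to these two cells with $k=\lceil N/(3d)\rceil$. Since $\min_q\{q+k(c/q)^{1/k}\}\ge ck$, (19) holds for $A=A^{(1)}$.

*Step 2: the baseline.* Let $m_A$ be the mean of $\mu_A$. By (2), (16) and (19), $\|m_AF-\theta^\circ F_0\|\le C/K$. At $t=\infty$ this gives $|m_A-\theta^\circ|\le C/K$. Hence $\|F-F_0\|\le C/K$.

*Step 3: all cells.* Let $\theta_{ju}$ be a value of $\theta_0$ on $A_{ju}$. Step 2 and (18) give

$$\sup_{0\le s\le1}|L_{ju}(s)-e^{-\theta_{ju}s}|\le C\{K^{-1}+Nn^{-1/4}+\lambda n^{-1/(4d)}\}\le C/K.$$

Consequently,

$$\int(e^{-y/2}-e^{-\theta_{ju}/2})^2\mu_{ju}(dy)=L_{ju}(1)-2e^{-\theta_{ju}/2}L_{ju}(1/2)+e^{-\theta_{ju}}\le C/K.$$

On $[a,b]$, the integrand is at least $c(\log y-\log\theta_{ju})^2$. Summing over the cells, and using A1 and the Lipschitz bound, gives $\|\eta^P-\eta_0\|_2^2\le C/K$. When $\theta_0$ depends only on $u$, we have $\lambda=0$ and all constants are uniform. □

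### B.4. The upper bound in Theorem 2.2

The honesty argument, (17) and (18) are unchanged. Constants may now depend on $\theta_0$.

For $P\in\mathcal C_n$, write $\theta(z,u)=\vartheta(z)\rho_u$ with $\rho_1=1$. A superscript $0$ marks quantities under $P_0$, and we label the levels so that $\rho_2^0>1$. Let the law of $\vartheta(Z)$ given $Z\in B_j$ have mean $m_j$, variance $v_j$ and Laplace transform $e^{-\psi_j}$. Let $m$, $v$ and $\Psi$ be the averages of $m_j$, $v_j$ and $\psi_j$ over $j$.

Since $Z$ and $U$ are independent, $\Lambda^P_{ju}=\psi_j(\rho_uF)$. Under $P_0$, we have $v_j^0\le CJ^{-2}\le Cn^{-1/2}$. Put $\epsilon=Dn^{-1/2}$. The last term of (3), with (16) and (18), gives

$$\|\Psi(\rho_uF)-m^0\rho_u^0F_0\|\le C\epsilon\quad\text{for every }u.\tag{20}$$

We claim that $v\le C\epsilon$. Since $v\le b^2$, we may assume that $\epsilon$ is below a small constant. By (20), the function $g(s)=\Psi(\rho_2s)-\rho_2^0\Psi(s)$ satisfies $|g|\le C\epsilon$ on $[0,1]$. Also $g(0)=0$, $g'(0)=m(\rho_2-\rho_2^0)$ and $|g''|\le C$. Evaluating $g$ at $\sqrt\epsilon$ shows that $|\rho_2-\rho_2^0|\le C\sqrt\epsilon$.

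Because $(\rho_2^0)^2>\rho_2^0$, (16) now gives

$$-g''(s)\ge v\{\rho_2^2e^{-b\rho_2s}-\rho_2^0e^{bs}\}\ge cv$$

on a fixed interval $[0,s_0]\subset[0,1]$. Hence $cv\le2g(s_0/2)-g(s_0)\le C\epsilon$, which proves the claim.

Taking $t=\infty$ in (20) and using (16), first for $u=1$ and then for the other levels, gives $|\rho_u-\rho_u^0|\le C\epsilon$. In each cell, (16) also gives

$$|m_j-m_j^0|\le C(v_j+J^{-2})+\|\Lambda^P_{j1}-\Lambda^{P_0}_{j1}\|.$$

By the second term of (3), the average of $(m_j-m_j^0)^2$ is at most $C(v+J^{-4}+D^2J/n)$. Adding the variances within cells yields

$$\|\eta^P-\eta_0\|_2^2\le C(v+J^{-2}+D^2J/n+\epsilon^2)\le CD^2n^{-1/2}.$$

With (17) and $E_0D\le C$, this gives $E_0\hat r\le Cn^{-1/4}$. □

## Appendix C. Other cure models

The proof of Lemma A.1 uses the form of (1) only through the continuity in total variation of the lifetime law as a function of $\theta$. It therefore applies to (7), and also when $b=\infty$.

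Suppose the frailty model reproduces $P_0$ exactly and every $\mu_x$ is atomless. Then $\mathrm{TV}_n=0$, and dominated convergence gives an $\omega>0$ with $\Gamma(\omega)\le1/2$. By (8), every honest procedure has expected length at least $\omega/4$, for every $n$. We construct such frailty models below.

### C.1. Proof of Theorem 2.3

We use the following identity [20]. Let $H$ be a probability measure on $[a,b]$, and let $\mathcal D$ be a Dirichlet process with parameter measure $\tau H$, where $\tau>0$. Then $V=\int y\,\mathcal D(dy)$ satisfies

$$E(1+wV)^{-\tau}=\exp\Big\{-\tau\int\log(1+wy)\,H(dy)\Big\},\qquad w\ge0.\tag{21}$$

Let $R(w)=\{(w+1/a)(w+1/b)\}^{1/2}$, taking the branch that is analytic off $[-1/a,-1/b]$ and asymptotic to $w$ at infinity. For a small $\delta>0$, define

$$\phi(w)=\beta w+\delta\{R(w)-R(0)\},\qquad\beta=1-\delta\{R(\gamma)-R(0)\}/\gamma>0.$$

Then $\phi$ is an increasing bijection of $[0,\gamma]$. Both $R$ and $\phi$ map the upper half-plane into itself, and so does $f_\theta=1+\theta\phi$ for $\theta\in[a',b']$.

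Put $w_0=(1/a+1/b)/2$ and $w_1=(1/a-1/b)/2$. At $w=-w_0+w_1\cos t$, with $0\le t\le\pi$, the boundary value from above is

$$f_\theta(w+i0)=\theta\{\beta w_1\cos t-e_\theta+i\delta w_1\sin t\},\qquad e_\theta=\beta w_0+\delta R(0)-1/\theta.$$

Since $|w_0-1/\theta|<w_1$ on $[a',b']$, we can fix $\delta$ so small that $|e_\theta|<\beta w_1$ for all these $\theta$. The boundary values then trace the upper half of an ellipse that contains the origin in its interior. Their argument increases continuously from $0$ to $\pi$. By monotonicity, $f_\theta$ is positive for real $w>-1/b$ and negative for real $w<-1/a$.

It follows that

$$H_\theta([y,b])=\pi^{-1}\arg f_\theta(-1/y+i0),\qquad a\le y\le b,$$

defines an atomless probability measure on $[a,b]$. On the upper half-plane, the imaginary parts of $\log f_\theta(w)$ and $\int\log(1+wy)H_\theta(dy)$ are bounded harmonic functions with the same boundary values. The two analytic functions therefore differ by a real constant. Both vanish at $w=0$, so they are equal. By continuity they are also equal for real $w\ge0$.

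Apply (21) with $H=H_\theta$, $\tau=1/\gamma$ and $w=\gamma s$. The resulting variable $V_\theta\in[a,b]$ satisfies

$$E(1+\gamma sV_\theta)^{-1/\gamma}=\{1+\theta\phi(\gamma s)\}^{-1/\gamma}.$$

Let $\mu_x$ be the law of $V_{\theta_0(x)}$, and let $F=\gamma^{-1}\phi^{-1}(\gamma F_0)$. This frailty model reproduces $P_0$ exactly.

It remains to check that $V_\theta$ is atomless. Split $[a,b]$ at a median of $H_\theta$. Then $V_\theta=\xi V'+(1-\xi)V''$, where $V'<V''$ are the means of the normalized restrictions of $\mathcal D$ to the two pieces. The weight $\xi$ has a beta distribution and is independent of $(V',V'')$, so $V_\theta$ has no atoms. □

### C.2. Proof of Proposition 2.4

(i) We use an infinitely divisible frailty, as in [16]. Choose $\delta>0$ so small that $\beta=1-\delta\log2\ge a/a'$. Let $V$ be $\beta\theta_0(x)$ plus a gamma variable with shape $\delta\theta_0(x)$ and unit scale. Then $V\ge a$ and $V$ is atomless. Its Laplace transform is $e^{-\theta_0(x)\psi}$, where $\psi(s)=\beta s+\delta\log(1+s)$. Taking $F=\psi^{-1}(F_0)$ reproduces $P_0$.

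(ii) In the proof of Lemma A.1, attach an independent random sign $\xi$ to each cube. On that cube, use the failure hazard $\{\theta_0(x)+\sigma\xi\}\,dF_0$ and the censoring hazard $(\zeta-\sigma\xi)\,dF_0$. For a small fixed $\sigma>0$, these satisfy the required bounds.

The total hazard does not depend on $\xi$, so the density of one censored observation is affine in $\xi$. Its average is the density under $P_0$. The same proof therefore gives (8) with no total variation term. Since $\Gamma(\omega)=1/2$ for $\omega<2\sigma/b$, the expected length is bounded away from zero. □
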